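\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{\textit{SV-Sampler}: Minimax-Optimal Sampling from Inaccurate\\ Diffusion Models and Its Cost in Network Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

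\begin{document}
\maketitle

\begin{abstract}
The standard guarantee for a diffusion sampler bounds its KL error by the likelihood-weighted score matching loss $\Loss$ of the network. We determine how far a training-free sampler can improve this guarantee, for networks of linear growth and data with bounded second moment, with no smallness assumption on $\Loss$. Let $\rho$ be the least loss that the network attains on any distribution. We propose \textit{SV-Sampler}, which uses the network's own denoising loss as a verifier, and prove three results. 1) With $Q$ expected trials of polynomial cost, its KL error is at most $\Loss+\log(e^{-\rho}+1/Q)+\delta$. The limit $\Loss-\rho$ is the exact minimax risk for every fixed network. 2) In the worst case over networks, no sampler with $Q$ network evaluations improves on this formula by more than three nats. 3) For data with a positive density, a particle version has total variation error and cost governed by an exponential moment of the \emph{fluctuation} of the per-example excess loss, whatever its mean $\Loss$. It samples accurately in polynomial time from some networks with arbitrarily large loss, including networks on which the diffusion ODE and the diffusion SDE at every noise scale fail.
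\end{abstract}

\section{Introduction}

Diffusion models \cite{sohl,ho,song} generate data by solving a differential equation whose drift is a learned score. Training-free solvers \cite{lu,karras,xue} have greatly reduced the number of function evaluations (NFEs) that this takes. Once the equation is solved accurately, the remaining error comes from the network, and further solver steps leave it unchanged.

Xue et al.\ \cite{xue} found that the choice of sampler affects this error too. Their SA-Solver integrates a family of diffusion SDEs with an adjustable noise scale $\tau(t)$, and injected noise markedly improved their samples from undertrained networks. Their Theorem C.1 bounds the KL error throughout the family. The bound is smallest at $\tau\equiv1$, where it equals the score matching loss $\Loss$, and they ask for a deeper theory of the choice of $\tau$. Subsequent work has settled how many NFEs are needed to reach an error proportional to the score error \cite{ccdr,settle,wz}. Those guarantees say little once $\Loss$ is large. We therefore study the question behind the choice of $\tau$: \emph{given a fixed inaccurate network, how much of its error can any sampler remove, and at what cost?}

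The answer involves the density $q$ proportional to the exponential of the network's evidence lower bound (ELBO), and its normalizing constant $e^{-\rho}$. The number $\rho$ measures how far the network is from being the score of any distribution. We propose \textit{SV-Sampler} (self-verified sampler), which targets $q$ using network evaluations only. For networks of linear growth and data $p$ with bounded second moment, our results on the output law $\nu$ are as follows.
\begin{enumerate}
\item[1)] A rejection version with at most $Q$ expected trials, each of polynomial cost, satisfies
\begin{equation}\label{eq:law}
\KL(p\|\nu)\le \Loss+\log\bigl(e^{-\rho}+1/Q\bigr)+\delta
\end{equation}
(Theorem~\ref{thm:rej}). For every network, $\Loss-\rho$ is the best guarantee that the loss permits, even with unlimited computation (Proposition~\ref{prop:minimax}).
\item[2)] In the worst case over networks, \eqref{eq:law} is optimal up to an additive constant and the polynomial cost of a trial (Theorem~\ref{thm:lower}). Doubling the budget thus buys about one bit, until $\rho$ nats have been recovered.
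\item[3)] The loss is the mean of a per-example excess loss. When this excess loss has small exponential fluctuations at every noise level, a particle version samples accurately with polynomially many NFEs, however large the mean is (Theorem~\ref{thm:smc} and Corollary~\ref{cor:fluct}). We give such networks for Gaussian data, on which every schedule $\tau(t)$ fails. We also give them for every Gaussian-smoothed bounded distribution in dimension at least three, on which every fixed $\tau>0$ fails (Section~\ref{sec:examples}).
\end{enumerate}

\section{Related Works}

The bound of the KL error by the loss, and the pointwise ELBO behind it, are due to \cite{sdme,hlc,vdm}. The link between scores and density estimates is developed in \cite{ckmm}. Lai et al.\ \cite{lai} observe that learned scores violate the equation that true scores obey.

\paragraph{Sampling with an Accurate Score.} Polynomial guarantees under $L^2$ score error were proved in \cite{chen23}, and polylogarithmic dependence on the accuracy in \cite{ccdr}. Chen et al.\ \cite{settle} and Wang and Zhang \cite{wz} determine the trade-off between NFEs and the factor that multiplies the score error. Their samplers are far cheaper than ours. Their bounds retain at least a constant multiple of the whole score error, which is necessary when the network is the exact score of a wrong distribution. In our notation that is the case $\rho=0$.

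\paragraph{Sampling with an Inaccurate Score.} Cao et al.\ \cite{cao} compare noise scales under small score perturbations. Recent works sharpen the analysis of the usual sampler by tightening the score matching gap \cite{dupuis}, by isolating the gradient part of the error \cite{khelifa}, or by using a Poincar\'e inequality \cite{gmrr}. The closest is that of Giapitzakis et al.\ \cite{gmrr}, who also project the network onto the nearest true score. They do so within a Poincar\'e class, by an information-theoretic procedure without a cost bound. We use the time-integrated loss and no geometric constraint, sample from the projection, and determine the cost. Their question about an efficient Poincar\'e-constrained projection is not addressed here.

\paragraph{Rejection and Particle Methods.} Our rejection sampler passes through exponentiated R\'enyi bounds \cite{liturner}. With two replicas this density is the one defining a bidirectional Helmholtz machine \cite{bihm}. The symmetrization in our proof is familiar from importance-weighted inference \cite{domke}, and rejection has been used to refine variational posteriors \cite{grover}. Our particle method is a sequential Monte Carlo sampler \cite{ddj} with estimated weights \cite{ar}. The principle that rough intermediate values can suffice goes back to \cite{sj}, and has been developed for imperfect verifiers in \cite{rohatgi,golowich,jeon}. Other inference-time corrections of diffusion models appear in \cite{du,wen}. In our setting the generator itself is inaccurate, and no reward, energy model or data is available.

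\section{Preliminary}

Dividing the state by $\alpha_t$ and using the added noise variance as time reduces the usual forward processes to
\[
X_t=X_0+W_t,\qquad X_0\sim p,\qquad 0\le t\le T,
\]
where $W$ is a Brownian motion in $\R^d$. With early stopping, $p$ is the slightly noised data law. Let $p_t$ be the law of $X_t$; we use the same symbol for a law and its density. A diffusion model consists of a network $s(x,t)$ and a prior $\pi$. The variance controlled diffusion SDEs of \cite{xue} are
\begin{equation}\label{eq:sde}
\mathrm{d}Y_t=-\frac{1+\tau^2(t)}{2}\,s(Y_t,t)\dd t+\tau(t)\dd\bar W_t,\qquad Y_T\sim\pi,
\end{equation}
run from $T$ to $0$. Denote the law of $Y_0$ by $p^\tau$. Theorem C.1 of \cite{xue} states, under regularity conditions, that
\[
\KL(p\|p^\tau)\le \KL(p_T\|\pi)+\frac18\int_0^T\Bigl(\tau(t)+\frac1{\tau(t)}\Bigr)^2\E|s(X_t,t)-\nabla\log p_t(X_t)|^2\dd t .
\]
The minimum of the right side over $\tau$ is the \emph{loss}
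\begin{equation}\label{eq:loss}
\Loss(p)=\KL(p_T\|\pi)+\frac12\int_0^T\E|s(X_t,t)-\nabla\log p_t(X_t)|^2\dd t .
\end{equation}
We fix the model and regard $\Loss$ as a function of the unknown data law.

\begin{assumption}\label{ass}
The network is Borel with $|s(x,t)|\le K(1+|x|)$, the prior is $\pi=\N(0,vI)$, and $\E|X_0|^2\le M$. Here $K,T,v,M\ge1$.
\end{assumption}

This assumption is in force throughout. A \emph{sampler} is a randomized algorithm that knows $d,K,T,v,M$ and may evaluate $s$ at adaptively chosen arguments, at the cost of one NFE each. It has no other information about $s$ or $p$. Arithmetic is exact. We write $\poly$ for a universal polynomial in $d,K,T,v,M$ and $1/\delta$, where $\delta\in(0,1)$ is the accuracy. The letter $z$ denotes a standard Gaussian vector, and $\phi_r$ is the density of $\N(0,rI)$.

\section{The Minimax Distribution of a Network}\label{sec:q}

We first identify what a sampler should aim for. The ELBO of a point $x$ at noise level $t$ is
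\begin{equation}\label{eq:elbo}
\begin{aligned}
\ell_t(x)&=\E\log\pi\bigl(x+\sqrt{T-t}\,z\bigr)-\int_t^T\Psi_u(x,u-t)\dd u,\\
\Psi_u(x,r)&=\E\Bigl[\tfrac12|s(x+\sqrt r z,u)|^2+r^{-1/2}\,z\cdot s(x+\sqrt r z,u)\Bigr].
\end{aligned}
\end{equation}
Up to a constant that depends on neither $x$ nor $s$, $\Psi_u(x,r)$ is the denoising loss of the network on the single example $x$. Define
\[
Z_t=\int e^{\ell_t(x)}\dd x,\qquad q_t=e^{\ell_t}/Z_t,\qquad q=q_0,\qquad \rho=-\log Z_0 .
\]
Note that $q_T=\pi$, and that $q_t$ is in general different from $q*\phi_t$. The next statement is the ELBO identity of \cite{sdme,hlc}, read as a function of the data law.

\begin{proposition}\label{prop:split}
We have $0<Z_t\le1$, and $q$ has a finite second moment. For every $p$ with a finite second moment,
\begin{equation}\label{eq:split}
\Loss(p)=\int p\log p-\int p\,\ell_0=\KL(p\|q)+\rho .
\end{equation}
\end{proposition}

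Hence $\rho=\min_p\Loss(p)$, and we call it the \emph{inconsistency} of the network. The data laws compatible with a given loss form a KL ball around $q$, which determines the minimax risk.

\begin{proposition}\label{prop:minimax}
Let $\kappa\ge0$ and $M\ge\E_q|x|^2$. For every law $\nu$,
\[
\sup\bigl\{\KL(p\|\nu):\ \Loss(p)\le\rho+\kappa,\ \E_p|x|^2\le M\bigr\}\ \ge\ \kappa+\KL(q\|\nu).
\]
Thus the minimax risk at loss level $\Loss$ is exactly $\Loss-\rho$, and only $\nu=q$ attains it.
\end{proposition}

Both proofs are in Appendix~\ref{app:q}. It remains to sample from $q$, an arbitrary multimodal density that we can access only through $s$.

\section{\textit{SV-Sampler}: Self-Verification to Correct Score Errors}

\subsection{SV-Rejection}

Let $h=T/N$ and $t_k=kh$. A \emph{path} is $\zeta=(x_1,\dots,x_N,u_1,\dots,u_N)$, where the times $u_k$ are always drawn independently and uniformly from $(t_{k-1},t_k)$. The Euler scheme for \eqref{eq:sde} with $\tau\equiv1$ draws $x_N\sim\pi$ and
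\begin{equation}\label{eq:euler}
x_{k-1}=x_k+h\,s(x_k,u_k)+\sqrt h\,\xi_k,\qquad \xi_k\sim\N(0,I).
\end{equation}
A \emph{forward path} from $x_0$ is instead drawn by $x_k=x_{k-1}+\sqrt h\,\xi_k$. The density of $(x_0,\zeta)$ under \eqref{eq:euler}, divided by the forward density of $\zeta$ given $x_0$, is
\begin{equation}\label{eq:w}
w(x_0,\zeta)=\pi(x_N)\exp\Bigl(-\sum_{k=1}^N\Bigl[s(x_k,u_k)\cdot(x_k-x_{k-1})+\frac h2|s(x_k,u_k)|^2\Bigr]\Bigr).
\end{equation}
For an exact time reversal of the forward process, this ratio would not depend on $\zeta$. Disagreement among several paths through the same sample therefore reveals inconsistency. Algorithm~\ref{alg:rej} measures it by the ratio of the geometric mean to the arithmetic mean.

\begin{algorithm}[ht]
\caption{\textit{SV-Rejection}}\label{alg:rej}
\begin{algorithmic}[1]
\Require budget $Q\ge1$, steps $N$, replicas $n$, radius $R$.
\Loop
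\State draw $(x,\zeta_1)$ by \eqref{eq:euler} \Comment{Generation}
\State draw independent forward paths $\zeta_2,\dots,\zeta_n$ from $x$ \Comment{Re-noising}
\State $w_i\gets w(x,\zeta_i)$,\quad $\mathrm{GM}\gets(\prod_i w_i)^{1/n}$,\quad $\mathrm{AM}\gets\frac1n\sum_i w_i$
\State with probability $\max\{1/Q,\ \one_{|x|\le R}\,\mathrm{GM}/\mathrm{AM}\}$, \Return $x$ \Comment{Verification}
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Error of \textit{SV-Rejection}]\label{thm:rej}
Let Assumption~\ref{ass} hold and let $Q\ge1$. There are $N,n,R$, polynomial in $d,K,T,v,M,1/\delta$ and $\log Q$, such that Algorithm~\ref{alg:rej} uses at most $QnN$ NFEs in expectation and its output law satisfies
\[
\KL(p\|\nu)\le\Loss(p)+\log\bigl(e^{-\rho}+1/Q\bigr)+\delta .
\]
In particular, $\KL(p\|\nu)\le\Loss(p)-\rho+2\delta$ when $Q\ge e^{\rho}/\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:rej}. The algorithm needs neither $\rho$ nor $\Loss(p)$.

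\subsection{SV-Particle}

Rejection pays for all of $\rho$, even if the network is equally wrong about every example. We can avoid this by comparing candidates with one another at each noise level, so that a common penalty cancels. With $r$ uniform on $(0,\sqrt{T-t})$ and $\hat s=s(x+rz,t+r^2)$, the variable
\begin{equation}\label{eq:est}
\E\log\pi\bigl(x+\sqrt{T-t}\,z\bigr)-\sqrt{T-t}\,\bigl(r|\hat s|^2+2z\cdot\hat s\bigr)
\end{equation}
is an unbiased estimate of $\ell_t(x)$. Its first term is explicit, so it costs one NFE. Let $\hat\ell_t(x)$ be a median of means of fresh copies of \eqref{eq:est}. In Algorithm~\ref{alg:smc} the particles follow a random walk, and the network enters only through their weights.

\begin{algorithm}[ht]
\caption{\textit{SV-Particle}}\label{alg:smc}
\begin{algorithmic}[1]
\Require particles $J$, steps $N$, ball $\Ball=\{|x|\le R\}$. Write $S_k=\sum_i\lambda_k^i$, and return $0$ if some $S_k=0$.
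\State for $i\le J$: draw $x_N^i\sim\pi$ and set $g_N^i\gets\pi(x_N^i)$, $\lambda_N^i\gets\one_\Ball(x_N^i)/J$
\For{$k=N$ down to $1$, and independently for $i=1,\dots,J$}
\State draw an ancestor $j=j(i)$ with probability $\lambda_k^j/S_k$ \Comment{Selection}
\State $x_{k-1}^i\gets x_k^j+\sqrt h\,\xi$, with $\xi\sim\N(0,I)$ \Comment{Move}
\State $g_{k-1}^i\gets\one_\Ball(x_{k-1}^i)\exp\hat\ell_{t_{k-1}}(x_{k-1}^i)$,\quad $\lambda_{k-1}^i\gets S_k\,g_{k-1}^i/(Jg_k^j)$ \Comment{Verification}
\EndFor
\State \Return $x_0^i$ with probability $\lambda_0^i/S_0$
\end{algorithmic}
\end{algorithm}

The cost depends on how badly the densities $q_t$ underweight a noised data point. For $B\ge1$ put
\[
\beta(B)=\Prob\bigl(p_{t_k}(X_{t_k})>B\,q_{t_k}(X_{t_k})\text{ for some }0\le k\le N\bigr).
\]

\begin{theorem}[Error of \textit{SV-Particle}]\label{thm:smc}
Let Assumption~\ref{ass} hold and let $p$ have a density. There is $N\le\poly$, independent of $B$, such that for each $B\ge1$ Algorithm~\ref{alg:smc} can be run with $B\log(2B)\cdot\poly$ NFEs and achieves
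\[
\TV(p,\nu)\le\TV(p,q)+\beta(B)+\delta .
\]
\end{theorem}

Neither $\Loss(p)$ nor $\rho$ appears in this bound. To interpret it, define the \emph{per-example excess loss} and its \emph{fluctuation} by
\[
D_t(x)=\log p_t(x)-\ell_t(x),\qquad V_t=\E\cosh\bigl(D_t(X_t)-D_t(X_t')\bigr)-1,
\]
where $X_t'$ is an independent copy of $X_t$. By \eqref{eq:split}, $\Loss(p)$ is the mean of $D_0(X_0)$. In contrast, $V_t$ is unchanged when a constant is added to $D_t$, and the first term of its power series is the variance of $D_t(X_t)$.

\begin{corollary}[Fluctuation in Place of the Mean]\label{cor:fluct}
Let Assumption~\ref{ass} hold, let $p$ have a positive density, and suppose $\sup_tV_t\le V$ for a known $V$. With $(1+V)\log(2+V)\cdot\poly$ NFEs, Algorithm~\ref{alg:smc} achieves
\[
\TV(p,\nu)\le\tfrac12\sqrt{V_0}+\delta .
\]
\end{corollary}

The usual guarantee is $\sqrt{\Loss(p)/2}$. Here only the fluctuation at $t=0$ limits the accuracy. The fluctuations at the other levels may be polynomially large, and affect only the cost. Since $V_t$ is an exponential moment, the hypothesis is not comparable with a bound on $\Loss(p)$. The proofs are in Appendix~\ref{app:smc}.

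\subsection{Optimality of the Two Costs}

\begin{theorem}[Lower Bound]\label{thm:lower}
For each integer $m\ge10$ there are parameters $d=3m$ and $K,T,v,M$, polynomial in $m$, with the following property. Suppose that a sampler uses at most $Q\ge1$ NFEs in expectation on every network with these parameters. Then there are $s$ and $p$ satisfying Assumption~\ref{ass} for which both statements below hold.
\begin{enumerate}
\item[(i)] $|\rho-m\log2|\le10^{-3}$ and $\KL(p\|\nu)\ge\Loss(p)+\log(e^{-\rho}+1/Q)-3$.
\item[(ii)] With $B=e\,2^m$, we have $\TV(p,q)+\beta(B)\le0.04$ on every grid, while $\TV(p,\nu)\ge0.99-e(Q+1)/B$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Up to polynomial factors in the parameters, the dependence on $Q$ in Theorem~\ref{thm:rej} and the dependence on $B$ in Theorem~\ref{thm:smc} are therefore optimal in the worst case.

\subsection{Connection with other samplers}

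\paragraph{Relationship with the diffusion SDE.} With $R=Q=\infty$, Algorithm~\ref{alg:rej} outputs exactly the density proportional to $(\E\,w^{1/n})^n$, where the expectation is over a forward path (see \eqref{eq:accept}). This is the Euler scheme when $n=1$, and the density of \cite{bihm} when $n=2$.

\paragraph{Relationship with SA-Solver.} That identity uses only a positive, computable path density. It therefore also applies when \eqref{eq:euler} is replaced by a multistep SA-Predictor \cite{xue} with $\tau>0$, whose steps are Gaussian given the past. Let $A$ be the acceptance probability. Jensen's inequality then gives, for all $n$ and $N$,
\[
\KL(p\|\nu)\le\KL(\text{forward path law}\,\|\,\text{path law of the solver})+\log A .
\]
The acceptance rate, which can be measured without data, thus certifies an improvement of the solver's variational bound.

\section{Examples with Large Score Error}\label{sec:examples}

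We give two analytical examples in which tuning $\tau$ fails and Corollary~\ref{cor:fluct} applies. Both use $v=1+T$, and the sampler is not told the form of the error. In the first, the error is a fixed fraction of the score.

\begin{proposition}[Rotated Score]\label{prop:rot}
Let $d$ be even, $T\ge2$ and $p=\N(0,I)$. Let $s=O\nabla\log p_t$, where $O$ rotates $d/2$ orthogonal planes by an angle $\varphi\in(0,\pi/2)$. Then
\[
\Loss(p)=\rho=d(1-\cos\varphi)\log(1+T),\qquad V_t=0\ \text{ for all }t .
\]
For every bounded measurable $\tau(t)$, including $\tau\equiv0$, we have $p^\tau=\N(0,rI)$ with $r\ge2-\cos\varphi$.
\end{proposition}

For fixed $\varphi$ and $T$, every schedule thus has KL error $\Omega(d)$, and total variation error tending to one as $d\to\infty$. \textit{SV-Particle} reaches error $\delta$ with a number of NFEs polynomial in $d/\delta$. The second example shows that such a separation does not require Gaussian data.

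\begin{proposition}[Oscillating Error]\label{prop:osc}
Let $d\ge3$ and $p=\mu*\N(0,I)$, where $\mu$ is any compactly supported law. Let
\[
s(x,t)=\nabla\log p_t(x)+\omega^{3/2}(\cos\omega x_3,\ \sin\omega x_3,\ 0,\dots,0),
\]
so that $\Loss(p)\ge\omega^3T/2$. For each $\eta>0$ there is $T$ such that $\sup_tV_t\le\eta$ for all large $\omega$. For every fixed $T$ and every constant $\tau>0$, we have $\TV(p,p^\tau)\to1$ as $\omega\to\infty$.
\end{proposition}

Here $K=O(\omega^{3/2})$, so \textit{SV-Particle} achieves error $\sqrt\eta/2+\delta$ at a cost polynomial in the loss. The proofs are in Appendix~\ref{app:ex}.

\section{Conclusions}

For a fixed network of linear growth, the part of the loss guarantee that a sampler can remove is exactly the inconsistency $\rho$. In the worst case, removing it costs $e^{\rho}$ NFEs up to polynomial factors. The cost is polynomial, with a guarantee in total variation, when the per-example excess loss fluctuates little.

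Three limitations remain. First, our polynomials are large and have not been optimized. Second, minimax optimality does not mean that $q$ is closer than $p^\tau$ to every individual $p$. For example, errors that are divergence-free with respect to $p_t$ leave $p^\tau$ unchanged \cite{khelifa} but can move $q$. Third, we have run no experiments, and the sizes of $\rho$ and $V_t$ for trained networks are still to be measured.

\appendix

\section{Derivations for the Minimax Distribution}\label{app:q}

In Appendices \ref{app:q}--\ref{app:smc}, $C$ denotes a universal constant and $P$ a bound of the form $C(dKTv)^C$. Both may increase from line to line.

\subsection{Regularity of the ELBO}

Let $\ell^h(x)=\E\log w(x,\zeta)$, where $\zeta$ is a forward path from $x$.

\begin{lemma}\label{lem:reg}
For all $x$ and $t$,
\begin{equation}\label{eq:reg1}
|\ell_t(x)|\le P(1+|x|^2),\qquad |\ell^h(x)-\ell_0(x)|\le P(1+|x|^2)h^{1/4}.
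\end{equation}
If $|x|,|y|\le R$, $t\le t'$ and $\vartheta:=|x-y|+\sqrt{t'-t}\le1$, then
\begin{equation}\label{eq:reg2}
|\ell_t(x)-\ell_{t'}(y)|\le P(1+R^2)\sqrt\vartheta .
\end{equation}
\end{lemma}

\begin{proof}
We have
\[
\Psi_u(x,r)=\int\tfrac12|s(y,u)|^2\phi_r(y-x)\dd y-\int s(y,u)\cdot(\nabla\phi_r)(y-x)\dd y .
\]
Derivatives in $x$ and $r$ fall on the kernel. A spatial derivative of order $j$ multiplies $\phi_r(y-x)$ by $r^{-j/2}$ times a Hermite polynomial in $(y-x)/\sqrt r$, and $\partial_r\phi_r=\frac12\Delta\phi_r$. By linear growth, for $|x|\le R$ and $0<r\le T$,
\begin{equation}\label{eq:psi}
|\Psi_u|\le Hr^{-1/2},\qquad|\nabla_x\Psi_u|\le Hr^{-1},\qquad|\partial_r\Psi_u|\le Hr^{-3/2},\qquad H=P(1+R^2).
\end{equation}
This proves the first bound in \eqref{eq:reg1}. If $r\le r'$ and $|x-y|+\sqrt{r'-r}\le\vartheta$, it also gives
\begin{equation}\label{eq:interp}
|\Psi_u(x,r')-\Psi_u(y,r)|\le H\min\bigl\{2r^{-1/2},\ \vartheta r^{-1}+\vartheta^2r^{-3/2}\bigr\}\le2H\sqrt\vartheta\,r^{-3/4}.
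\end{equation}
For the last step, use the first entry of the minimum when $\vartheta\ge\sqrt r$ and the second otherwise.

Along a forward path, $\E[x_k-x_{k-1}\mid x_k]=h(x_k-x)/t_k$. Hence \eqref{eq:w} gives
\[
\ell^h(x)=\E\log\pi(x+\sqrt Tz)-\sum_k\int_{t_{k-1}}^{t_k}\Psi_u(x,t_k)\dd u .
\]
Integrating \eqref{eq:interp} with $r=u$, $r'=t_k$ and $\vartheta=\sqrt h$ proves the second bound in \eqref{eq:reg1}.

For \eqref{eq:reg2}, the prior terms in \eqref{eq:elbo} differ by at most $H\vartheta$. The integral over $[t,t']$ is at most $2H\vartheta$ by \eqref{eq:psi}. On $[t',T]$, integrate \eqref{eq:interp} with $r=u-t'$ and $r'=u-t$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:split}}

The output density of \eqref{eq:euler} is $\hat p(x)=\E\,w(x,\zeta)$, and $\hat p\ge e^{\ell^h}$ by Jensen's inequality. Its second moment is bounded uniformly in $h$, by linear growth and Gronwall's inequality. Let $h\to0$. By \eqref{eq:reg1} and Fatou's lemma, $Z_0\le1$ and $\int|x|^2e^{\ell_0}<\infty$. The same argument on $[t,T]$ gives $Z_t\le1$. Also $Z_t>0$, since $\ell_t$ is finite.

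Write $X_t=X_0+\sqrt t\,z$. Tweedie's formula $\nabla\log p_t(X_t)=-\E[z\mid X_t]/\sqrt t$ gives
\[
\tfrac12\E|s(X_t,t)-\nabla\log p_t(X_t)|^2=\E\,\Psi_t(X_0,t)+\tfrac12\E|\nabla\log p_t(X_t)|^2 .
\]
The first term is integrable in $t$ by \eqref{eq:psi}. For laws with a finite second moment, de Bruijn's identity \cite{barron} states that
\[
\tfrac12\int_0^T\E|\nabla\log p_t(X_t)|^2\dd t=\int p\log p-\int p_T\log p_T,
\]
with $\int p\log p=+\infty$ if $p$ has no density. Adding $\KL(p_T\|\pi)=\int p_T\log p_T-\E\log\pi(X_T)$ proves the first equality in \eqref{eq:split}. The second follows from $\ell_0=\log q-\rho$. \qed

\subsection{Proof of Proposition~\ref{prop:minimax}}

The measures $q$ and $|x|^2q$ are finite and atomless. By Lyapunov's convexity theorem, any Borel set can be split into two parts that halve both measures. Repeated splitting defines the binary digits of a map $U:\R^d\to[0,1]$ that is uniformly distributed under both measures, after normalization. For $\theta\in[0,1)$ put
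\[
p^{(\theta)}=e^{\kappa}\,q\,\one\{(U-\theta)\bmod1<e^{-\kappa}\}.
\]
This is a probability density with the same second moment as $q$. It satisfies $\KL(p^{(\theta)}\|q)=\kappa$, so $\Loss(p^{(\theta)})=\rho+\kappa$. Since $\int_0^1p^{(\theta)}\dd\theta=q$, the chain rule for relative entropy gives
\[
\int_0^1\KL(p^{(\theta)}\|\nu)\dd\theta=\kappa+\KL(q\|\nu).
\]
This proves the lower bound. By \eqref{eq:split}, the choice $\nu=q$ has risk at most $\kappa$. \qed

\section{Proof of Theorem~\ref{thm:rej}}\label{app:rej}

\paragraph{The accepted density.} Let $F(\zeta\mid x)$ be the forward density. In one trial, $(x,\zeta_1,\dots,\zeta_n)$ has density $w_1\prod_{i=1}^nF(\zeta_i\mid x)$. The acceptance probability is symmetric in the paths. When we integrate them out, we may therefore replace $w_1$ by $\mathrm{AM}$. The subprobability density of an accepted point is
\begin{equation}\label{eq:accept}
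a(x)=\E\max\bigl\{\mathrm{AM}/Q,\ \one_{|x|\le R}\,\mathrm{GM}\bigr\},
\end{equation}
where all $n$ paths are now independent forward paths from $x$. Here $\E\,\mathrm{AM}=\hat p(x)$ and $\E\,\mathrm{GM}=\gamma_n(x):=(\E\,w^{1/n})^n$. Both are at least $e^{\ell^h(x)}$ by Jensen's inequality. Thus
\begin{equation}\label{eq:sandwich}
\exp\bigl(\ell^h(x)-\one_{|x|>R}\log Q\bigr)\le a(x)\le\hat p(x)/Q+\one_{|x|\le R}\,\gamma_n(x).
\end{equation}
Let $A=\int a$. The output law is $\nu=a/A$. The expected number of trials is $1/A\le Q$, and each trial uses $nN$ NFEs.

\paragraph{An upper bound on $\gamma_n$.} Let $R\ge1$ and $|x|\le R$, and let $\xi\in\R^{Nd}$ collect the Gaussian vectors of a forward path. By the Cauchy--Schwarz inequality, $\sum_k|x_k-x_{k-1}|\le\sqrt T|\xi|$. Hence $|x_k|\le R+\sqrt T|\xi|$, and \eqref{eq:w} gives $|\log w|\le PR^2(1+|\xi|^2)$. With $\Lambda=4PR^2Nd$ we obtain
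\[
\E e^{|\log w|/\Lambda}\le e^{1/4}\Bigl(1-\frac1{2Nd}\Bigr)^{-Nd/2}\le2 .
\]
Any variable $Y$ with $\E e^{|Y|/\Lambda}\le2$ satisfies $\E e^{\alpha(Y-\E Y)}\le e^{C\alpha^2\Lambda^2}$ for $|\alpha|\le1/(C\Lambda)$ \cite[Section 2.7]{versh}. Taking $\alpha=1/n$ with $n\ge C\Lambda$ yields
\[
\gamma_n(x)\le\exp\bigl(\ell^h(x)+C\Lambda^2/n\bigr).
\]

\paragraph{Choice of parameters.} Take $R^2=M(1+4\delta^{-1}\log Q)$. Take $N$ so that $P(1+R^2)h^{1/4}\le\delta/4$ in \eqref{eq:reg1}, and then $n=\lceil4C\Lambda^2/\delta\rceil$. All three are polynomial as claimed. On $\{|x|\le R\}$ we have $\gamma_n\le e^{\ell_0+\delta/2}$, so \eqref{eq:sandwich} gives
\[
A\le e^{\delta/2}\bigl(e^{-\rho}+1/Q\bigr).
\]
Since $M\le R^2$, we have $\int p\,|\ell^h-\ell_0|\le\delta/4$. Markov's inequality gives $p(|x|>R)\log Q\le\delta/4$. By \eqref{eq:sandwich} and \eqref{eq:split},
\[
\KL(p\|\nu)=\int p\log p-\int p\log a+\log A\le\Loss(p)+\frac\delta2+\log A .
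\]
Substituting the bound on $A$ completes the proof. \qed

\section{Proofs for \textit{SV-Particle}}\label{app:smc}

\subsection{Outline and Parameters}

The densities $q_t$ may have mass in regions that the particles never find, so $S_k$ need not concentrate around $Z_{t_k}$. We use only its expectation. Concentration is needed only for the part of the particle system that follows typical forward paths of the data.

Put $\epsilon=\delta/7$, and abbreviate $\gamma_k=e^{\ell_{t_k}}$, $Z_k=Z_{t_k}$, $p_k=p_{t_k}$ and $q_k=q_{t_k}$. Take $R^2=(M+dT)/\epsilon$. By \eqref{eq:reg2}, there is an inverse polynomial $r_0\le1/2$ such that, whenever $h\le r_0^2$,
\begin{equation}\label{eq:local}
e^{-1}\le\gamma_{k-1}(x)/\gamma_k(y)\le e\qquad\text{for }x,y\in\Ball,\ |x-y|\le r_0 .
\end{equation}
Take $N\le\poly$ such that $h\le r_0^2$ and $3d^2Th/r_0^4\le\epsilon$. Doob's inequality and the bound $\E|z|^4\le3d^2$ give
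\begin{equation}\label{eq:typical}
\Prob\bigl(\text{some }X_{t_k}\notin\Ball,\text{ or some }|X_{t_k}-X_{t_{k-1}}|>r_0\bigr)\le2\epsilon .
\end{equation}
Take $J=\lceil e^4B(N+1)^2/\epsilon^2\rceil$.

The substitution $u=t+r^2$ in \eqref{eq:elbo} shows that \eqref{eq:est} is unbiased. Its variance is at most $PR^4$ on $\Ball$. A median of means of $PR^4\epsilon^{-2}\log(JN/\epsilon)$ copies is therefore within $\epsilon$ of $\ell_t(x)$, except with probability $\epsilon/(JN)$. The total cost is $B\log(2B)\cdot\poly$.

For the analysis, project each estimate onto $[\ell_t(x)-\epsilon,\ell_t(x)+\epsilon]$. This changes the output law by at most $\epsilon$ in total variation; call the new law $\tilde\nu$. Every particle in $\Ball$ now satisfies $e^{-\epsilon}\le g_k^i/\gamma_k(x_k^i)\le e^\epsilon$. If $S_k=0$, we set all later weights to zero.

\subsection{Proof of Theorem~\ref{thm:smc}}

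\paragraph{First moments.} For $f\ge0$ define
\[
m_k(f)=\sum_{i:\,\lambda_k^i>0}\lambda_k^i\,f(x_k^i)/g_k^i .
\]
Let $\mathcal G_k$ be the history of the algorithm through level $k$. Given $\mathcal G_k$,
\begin{equation}\label{eq:iid}
m_{k-1}(f)=\sum_{i=1}^J\frac{S_k}{J}\,\frac{(f\one_\Ball)(x_{k-1}^i)}{g_k^{j(i)}}
\end{equation}
is a sum of i.i.d.\ terms with total mean $m_k(\phi_h*(f\one_\Ball))$. Since $\E\,m_N(f)=\int_\Ball f$, induction gives $\E\,m_k(f)\le\int_\Ball f$. Now $S_k\le e^\epsilon m_k(\gamma_k)$. Using \eqref{eq:local} with $x=y$, we get
\begin{equation}\label{eq:S}
\E S_0\le e^\epsilon Z_0,\qquad \E S_k\le e^2Z_{k-1}\quad(k\ge1).
\end{equation}

\paragraph{Following the data.} Fix a Borel set $E$. Let $\chi_k(x,y)$ be the indicator that $|x-y|\le r_0$ and $p_{k-1}(x)\le Bq_{k-1}(x)$. Define
\[
f_0=\one_{E\cap\Ball}\min(p,q),\qquad f_k(y)=\one_\Ball(y)\int f_{k-1}(x)\chi_k(x,y)\phi_h(y-x)\dd x,
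\]
and put $f^*=f_N\one\{p_N\le B\pi\}$ and $\alpha=\int f^*$. By induction, $f_k\le p_k$.

The number $\alpha$ is the mass of the forward paths, started from $\one_E\min(p,q)\le p$, that avoid both the event in \eqref{eq:typical} and the event defining $\beta(B)$. Hence
\begin{equation}\label{eq:alpha}
1\ge\alpha\ge p(E)-\TV(p,q)-\beta(B)-2\epsilon .
\end{equation}

Let $U_k=m_k(f_k)$, so that $\E U_k\le1$. In \eqref{eq:iid} with $f=f_{k-1}$, multiply the $i$th term by $\chi_k(x_{k-1}^i,x_k^{j(i)})$, and call the resulting sum $U_{k-1}'$. Then $U_{k-1}'\le U_{k-1}$ and $\E[U'_{k-1}\mid\mathcal G_k]=U_k$.

When $\chi_k=1$ we have $f_{k-1}\le B\gamma_{k-1}/Z_{k-1}$. By \eqref{eq:local}, each term of $U'_{k-1}$ therefore lies between $0$ and
\[
c_k=\frac{e^2BS_k}{JZ_{k-1}} .
\]
The conditional variance of $U'_{k-1}$ is thus at most $c_kU_k$. By the Cauchy--Schwarz inequality and \eqref{eq:S},
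\[
\E|U'_{k-1}-U_k|\le\E\sqrt{c_kU_k}\le\sqrt{\E c_k\,\E U_k}\le\sqrt{e^4B/J}\le\frac{\epsilon}{N+1}.
\]
At the top level, $U_N\ge m_N(f^*)$. The latter is an average of $J$ i.i.d.\ variables in $[0,B]$ with mean $\alpha$, so $\E|m_N(f^*)-\alpha|\le\sqrt{B/J}\le\epsilon/(N+1)$. Adding the $N+1$ errors gives
\begin{equation}\label{eq:U}
\E(\alpha-U_0)_+\le\epsilon .
\end{equation}

\paragraph{Normalization.} Suppose $\alpha\ge2\epsilon$. Since $\sqrt{U_0}\ge\min(U_0,\alpha)/\sqrt\alpha$, \eqref{eq:U} gives
\[
\bigl(\E\sqrt{U_0}\bigr)^2\ge(\alpha-\epsilon)^2/\alpha\ge\alpha-2\epsilon .
\]
The final weight of the particles in $E$ is at least $e^{-\epsilon}m_0(\gamma_0\one_E)\ge e^{-\epsilon}Z_0U_0$. Note that $U_0=0$ when $S_0=0$, and set $0/0=0$. The Cauchy--Schwarz inequality and \eqref{eq:S} yield
\[
\tilde\nu(E)\ge e^{-\epsilon}Z_0\,\E\frac{U_0}{S_0}\ge e^{-\epsilon}Z_0\,\frac{(\E\sqrt{U_0})^2}{\E S_0}\ge e^{-2\epsilon}(\alpha-2\epsilon)\ge\alpha-4\epsilon .
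\]
The factor $Z_0=e^{-\rho}$ has cancelled. The bound $\tilde\nu(E)\ge\alpha-4\epsilon$ is trivial when $\alpha<2\epsilon$. With \eqref{eq:alpha}, we conclude that $\nu(E)\ge p(E)-\TV(p,q)-\beta(B)-7\epsilon$ for every $E$. \qed

\subsection{Proof of Corollary~\ref{cor:fluct}}

Since $p_t>0$ everywhere, $Z_t=\E e^{-D_t(X_t)}$. Therefore
\[
\E\frac{p_t(X_t)}{q_t(X_t)}=\E e^{D_t(X_t)}\,\E e^{-D_t(X_t)}=1+V_t,
\]
that is, $V_t=\chi^2(p_t\|q_t)$. It follows that $\TV(p,q)\le\frac12\sqrt{V_0}$. Markov's inequality and a union bound give $\beta(B)\le(N+1)(1+V)/B$. Apply Theorem~\ref{thm:smc} with accuracy $\delta/2$ and $B=2(N+1)(1+V)/\delta$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first record the ELBO of an exact score. Let $\bar p$ be a compactly supported law convolved with $\N(0,I)$, and take $s=\nabla\log\bar p_t$. Gaussian integration by parts and the heat equation give $\Psi_u(x,r)=\E[(\partial_u+\frac12\Delta)\log\bar p_u](x+\sqrt rz)$. At $r=u-t$, this is the derivative in $u$ of $\E\log\bar p_u(x+\sqrt{u-t}\,z)$. The ELBO is therefore
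\begin{equation}\label{eq:exact}
\bar\ell_t(x)=\log\bar p_t(x)-\E\log\frac{\bar p_T}{\pi}\bigl(x+\sqrt{T-t}\,z\bigr).
\end{equation}

\paragraph{Construction.} Write $x=(y,y')\in\R^m\times\R^{2m}$. Put $a=10m$, $T=10^6m^3$ and $v=1+T$. For $\theta\in\{\pm1\}^m$, let
\[
p^\theta=\N\bigl((a\theta,0),I\bigr),\qquad O_\theta=\{x:\theta_iy_i>0\text{ for all }i\},
\]
and let $\bar p$ be the average of the $p^\theta$. The $y'$ block of $\nabla\log\bar p_t$ is $-y'/(1+t)$. Define $s^\theta$ by reversing the sign of this block when $t\le1$ and $x\notin O_\theta$, and leaving $\nabla\log\bar p_t$ unchanged otherwise. The pair $(s^\theta,p^\theta)$ satisfies Assumption~\ref{ass} with $K=a\sqrt m$ and $M=ma^2+3m$.

The reversal preserves $|s|^2$, and whether it occurs is independent of $y'$. So \eqref{eq:elbo} gives
\begin{equation}\label{eq:pen}
\ell^\theta_t(x)=\bar\ell_t(x)-\int_{\min(t,1)}^1\frac{4m}{1+u}\,\Prob\bigl(x+\sqrt{u-t}\,z\notin O_\theta\bigr)\dd u .
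\end{equation}

\paragraph{Inconsistency and loss.} For $x\notin O_\theta$, the probability in \eqref{eq:pen} is at least $1/2$, so $e^{\ell_0^\theta(x)}\le4^{-m}e^{\bar\ell_0(x)}$. The function $e^{\bar\ell_0}$ has integral at most one and is invariant under sign changes of the $y_i$. Hence $e^{-\rho}\le2^{-m}+4^{-m}$, and $\rho\ge m\log2-10^{-3}$.

Now let $X_0\sim p^\theta$ and set
\[
G=\Bigl|\log\frac{\bar p_T}{\pi}(X_T)\Bigr|+4m\int_0^1\one\{X_u\notin O_\theta\}\dd u .
\]
We have $\bar p_T/\pi=\prod_i\cosh(ay_i/v)e^{-a^2/(2v)}$. Using $0\le\log\cosh r\le r^2/2$, $a^2\le v$ and a Gaussian tail bound, we get
\[
\E G\le2ma^2/v+4m^2e^{-a^2/4}\le10^{-3}.
\]
Since $p^\theta_t\le2^m\bar p_t$, equations \eqref{eq:exact} and \eqref{eq:pen} show that
\[
D_t(X_t)\le m\log2+\E[G\mid X_u,\,u\le t].
\]
Taking expectations at $t=0$ gives $\rho\le\Loss(p^\theta)\le m\log2+10^{-3}$. Thus $\KL(p^\theta\|q)\le0.002$, and Pinsker's inequality gives $\TV(p^\theta,q)\le0.032$. Also $p^\theta_t/q_t=Z_te^{D_t}\le e^{D_t}$, so Doob's inequality gives $\beta(e\,2^m)\le10^{-3}$ on every grid.

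\paragraph{Queries.} Run the sampler on the network whose $y'$ block is reversed for all $x$ when $t\le1$. With the same random seed, the run on $s^\theta$ is identical unless one of the queries of this run lies in $O_\theta$. The sets $O_\theta$ are disjoint, so the queries and the output meet at most $Q+1$ of them in expectation. Hence there is $\theta$ for which the output law $\nu$ on $s^\theta$ has
\[
\nu(O_\theta)\le(Q+1)2^{-m}.
\]
Take $s=s^\theta$ and $p=p^\theta$. Since $p(O_\theta)\ge1-me^{-a^2/2}$, statement (ii) follows.

By data processing, $\KL(p\|\nu)\ge p(O_\theta)\log(1/\nu(O_\theta))-\log2$. Therefore
\[
\KL(p\|\nu)\ge\max\{0,\ m\log2-\log(Q+1)-0.7\}.
\]
On the other hand,
\[
\Loss(p)+\log(e^{-\rho}+1/Q)\le0.7+\max\{0,\ m\log2-\log Q\}.
\]
Since $\log(Q+1)\le\log Q+0.7$, statement (i) follows. \qed

\section{Proofs for the Examples}\label{app:ex}

\subsection{Proof of Proposition~\ref{prop:rot}}

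Let $c=\cos\varphi$. We have $s=-Ox/(1+t)$ and $\pi=p_T$. The rotation preserves $|s|^2$. It changes the second term of $\Psi_u$ from $-d/(1+u)$ to $-cd/(1+u)$. By \eqref{eq:exact},
\[
D_t(x)=d(1-c)\log\frac{1+T}{1+t},
\]
which does not depend on $x$. This gives $q=p$, $V_t=0$ and the stated loss.

Since $O+O^\top=2cI$, the solution of \eqref{eq:sde} is a centered Gaussian with covariance $(1+t)\,rI$ for a scalar function $r$. In the variable $\lambda=\log\frac{1+T}{1+t}$, it satisfies
\[
r(0)=1,\qquad r'=(1-c)r+\tau^2(1-cr).
\]
Thus $r'\ge(1-c)r$ whenever $r\le1/c$, and so $r(\lambda)\ge\min\{1/c,\ e^{(1-c)\lambda}\}$. At $t=0$ we have $\lambda\ge1$, and both entries are at least $2-c$. \qed

\subsection{Proof of Proposition~\ref{prop:osc}}

Let $\mu$ be supported in $\{|x|\le R_0\}$. Then $\nabla\log p_t(x)=(\bar x_t(x)-x)/(1+t)$, where the posterior mean $\bar x_t$ is bounded by $R_0$ and has bounded first and second derivatives. Write $e(x)$ for the added field. Here $C$ may depend on $d,R_0,T,\tau$, but not on $\omega$.

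\paragraph{Fluctuations.} The field $e$ has zero divergence and constant length. By \eqref{eq:elbo} and \eqref{eq:exact},
\[
D_t(x)-\frac{\omega^3(T-t)}2=\E\log\frac{p_T}{\pi}\bigl(x+\sqrt{T-t}\,z\bigr)+\int_t^T\E\bigl[e\cdot\nabla\log p_u\bigr]\bigl(x+\sqrt{u-t}\,z\bigr)\dd u .
\]
Bound the last expectation directly, and also after two integrations by parts in the third coordinate. Its absolute value is at most $C\omega^{3/2}(1+|x|)\min\{1,\omega^{-2}(u-t)^{-1}\}$. Moreover, $|\log(p_T/\pi)(y)|\le(R_0|y|+R_0^2)/(1+T)$. For $\omega\ge2$ it follows that
\[
\Bigl|D_t(x)-\frac{\omega^3(T-t)}2\Bigr|\le\Delta(x):=\frac{R_0(|x|+\sqrt{dT}+R_0)}{1+T}+\frac{C\log\omega}{\sqrt\omega}(1+|x|).
\]
Hence $1+V_t\le(\E e^{\Delta(X_t)})^2$. The norm $|X_t|$ is stochastically dominated by $R_0+\sqrt{1+T}\,|z|$. By dominated convergence, $\sup_tV_t\to0$ when first $\omega\to\infty$ and then $T\to\infty$.

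\paragraph{Failure of the SDE.} Index the solution of \eqref{eq:sde} by the elapsed time $r=T-t$. Put $a=(1+\tau^2)/2$ and $k(r)=a(1+T-r)^{-a}$. By variation of constants, the second coordinate of the output is
\begin{equation}\label{eq:voc}
\omega^{3/2}\int_0^Tk(r)\sin\bigl(\omega Y^{(3)}_r\bigr)\dd r
\end{equation}
plus a term that is bounded in $L^2$ uniformly in $\omega$. The same formula shows that the drift $b_r$ of $Y^{(3)}$ satisfies $\E b_r^2\le C$.

Let $\Gamma_r=Y^{(3)}_0+\tau W_r$, with $W$ an independent scalar Brownian motion. The relative entropy of the path law of $Y^{(3)}$ with respect to that of $\Gamma$ is at most $\frac1{2\tau^2}\E\int b_r^2\dd r\le C$ \cite{lehec}. So events whose probability tends to zero for $\Gamma$ also have probability tending to zero for $Y^{(3)}$. It suffices to show that \eqref{eq:voc} diverges in probability with $\Gamma$ in place of $Y^{(3)}$.

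It\^o's formula for $k(r)\sin(\omega\Gamma_r)$ gives
\[
\omega\int_0^Tk\sin(\omega\Gamma_r)\dd r=\frac2\tau\int_0^Tk\cos(\omega\Gamma_r)\dd W_r+O(1/\omega).
\]
The same computation for $k(r)^2\cos(2\omega\Gamma_r)$ shows that $\int k^2\cos(2\omega\Gamma_r)\dd r\to0$ in $L^2$. The quadratic variation of the martingale term therefore tends to $2\tau^{-2}\int k^2>0$. By the martingale central limit theorem, the left side converges in law to a nondegenerate Gaussian. After multiplication by $\sqrt\omega$, its absolute value tends to infinity in probability. The output thus leaves every fixed ball with probability tending to one, and $\TV(p,p^\tau)\to1$. \qed

\end{document}
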